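# Optimal Snapshot Complexity of Spatial Support Recovery for the Hybrid MIMO Architecture: A Beam Pooling Based Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** To find the covariance subspace of a sparse channel, a hybrid receiver with $N$ antennas and $M$ radio frequency (RF) chains must locate $L$ paths whose gains change at every snapshot. Park and Heath showed that time-varying combiners accomplish this without noise when $M\ge L$ and the number of snapshots tends to infinity. We remove the condition $M\ge L$, allow noise, and determine the optimal number of snapshots up to constant factors. For unit-power Rayleigh paths, noise power $\sigma^2$, $4\le M\le L$, and $N\ge L^{1+\alpha}$ with $\alpha>0$ fixed, it is of order
$$
\frac LM\left[1+\frac{\log L}{M}+\Big(1+\frac{\sigma^2}{N}\Big)\frac{\log N}{\log(1+L/\sigma^2)}\right].
$$
Phase-only combiners and a polynomial-time decoder attain this order, even for correlated paths of unequal power. No nonadaptive choice of combiners and no decoder can improve it. We also extend the result to receivers with fewer than four RF chains.

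## I. Introduction

Large antenna arrays are affordable only if they share a small number of RF chains. In the hybrid architecture, a network of phase shifters compresses the antenna signals before they are digitized. This network can be configured from the spatial channel covariance, which varies much more slowly than the channel. When the channel has few paths, the first task is therefore to identify the dictionary directions that carry them. The path gains change between snapshots, so the measurements cannot be stacked into one compressive sensing problem.

Park and Heath [1] addressed this task with time-varying combiners and two greedy algorithms, DSOMP and DCOMP. Their main result [1, Theorem 2] gives exact support recovery by DSOMP as the number $T$ of snapshots tends to infinity, and [1, Theorem 4] carries it over to DCOMP. The analysis assumes an orthogonal dictionary, no noise, independent unit-variance gains, and $M\ge L$. It does not bound $T$.

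Finite-sample results are available for related models, including distributed compressive sensing [2]. Heckel and Bölcskei [3] bounded the failure probability of the same greedy rule, under a local isometry condition that forces $M\ge L$. The closest work for $M<L$ is that of Ramesh, Murthy, and Tyagi [4], [5]. For real Gaussian sensing matrices and $(\log L)^2\le M<L/2$, they proved that $\Theta((L/M)^2\log N)$ snapshots are necessary and sufficient. For unequal powers, their upper bound grows with the square of the largest power ratio. Their lower bound is specific to the Gaussian ensemble.

Designed measurements can do better. Random hashing followed by voting is standard in streaming algorithms [6], and beams that cover several directions have been used for beam alignment [7], [8]. At a fixed signal-to-noise ratio (SNR), this approach uses $O(L\log N)$ magnitude measurements. It does not exploit the fact that the $M$ outputs of one snapshot see the same gains. To our knowledge, the optimal number of snapshots over all combiners has not been determined.

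In this paper, we determine that number up to constant factors. Our first result is that DSOMP and DCOMP, unmodified, work for every $M\ge2$ with suitably chosen tight frames and $O((L+\sigma^2)M^{-1}\log^2N)$ snapshots. Our main result is a pair of matching bounds at all noise levels. In the noiseless setting of [1], the optimal order is
$$
\frac LM+\frac{L\log L}{M^2}.\tag{1}
$$
Thus a constant number of snapshots suffices at $M=L$. At $M=\sqrt L$, the optimum is of order $\sqrt L$, compared with $L\log N$ for Gaussian matrices and $\sqrt L\log N$ for magnitude voting. The second term of (1) is caused by fading and is absent for a static channel.

Several ingredients come from earlier work. Synthesizing an arbitrary beam from two phase-only beams is known from [9], [10]. Hashing was combined with Prony's method in sparse Fourier algorithms [11]. Our converse adapts the disguised-item argument of group testing [12], [13], including its use of Harris's inequality, and it uses the leverage-score averaging of [14]. The new step is a determinant inequality under random thinning, which makes that argument apply to arbitrary matrices.

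*Notation:* $\mathbf A^*$ is the conjugate transpose, $\mathbf A^\dagger$ is the pseudoinverse, and $\mathbf A_{\mathcal F}$ consists of the columns indexed by $\mathcal F$. We write $[N]=\{1,\dots,N\}$. Logarithms are natural. A polynomial is identified with its coefficient vector. The constant $C$ and the constants in $O(\cdot)$ are absolute.

## II. System Model and Preliminaries

This section defines the recovery problem and recalls two tools.

### A. System model

As in the analysis of [1], the dictionary $\mathbf A\in\mathbb C^{N\times N}$ satisfies $\mathbf A\mathbf A^*=N\mathbf I$. At snapshot $t$, the RF chains deliver
$$
\mathbf W_{\mathrm{RF},t}(\mathbf A\mathbf g_t+\mathbf n_t),\qquad \mathbf n_t\sim\mathcal{CN}(\mathbf 0,\sigma^2\mathbf I),
$$
where $\mathbf W_{\mathrm{RF},t}\in\mathbb C^{M\times N}$ has unit-modulus entries. All $\mathbf g_t$ are supported on an unknown set $\mathcal S$ of size $L$. We set
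$$
\mathbf x_t=\mathbf g_t+\mathbf e_t,\qquad \mathbf e_t=\mathbf A^{-1}\mathbf n_t\sim\mathcal{CN}(\mathbf 0,(\sigma^2/N)\mathbf I).
$$
The combiners are *nonadaptive*: they may be random, but they are independent of the channel and the noise. The decoder knows the combiners, $L$, and $\sigma^2$. The gain vectors and noise vectors are all mutually independent.

The *Rayleigh model* has independent $\mathcal{CN}(0,1)$ gains on $\mathcal S$. The channel covariance is then $\mathbf A_{\mathcal S}\mathbf A_{\mathcal S}^*$, so it is determined by $\mathcal S$. Let $T^\star$ be the smallest $T$ for which some combiners and decoder recover each $\mathcal S$ with probability at least $2/3$ in this model.

Our main upper bound needs only
$$
\Pr(|g_{t,i}|^2\le x)\le x\qquad\text{for all }x>0,\ i\in\mathcal S,\text{ and }t.\tag{2}
$$
This holds for Rayleigh paths of any powers $p_i\ge1$, with any dependence between paths. Where we assume $M\le L$, larger receivers are covered by leaving chains idle.

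### B. Preliminaries: greedy recovery and beam synthesis

Let $\mathbf y_t=\mathbf\Phi_t\mathbf x_t$, and let $\boldsymbol\phi_{t,j}$ be the columns of $\mathbf\Phi_t$. Given the set $\mathcal S_o$ selected so far, put $\mathbf P_t=\mathbf\Phi_{t,\mathcal S_o}\mathbf\Phi_{t,\mathcal S_o}^\dagger$. DSOMP and DCOMP [1] run for $L$ iterations and add an index $j$ maximizing, respectively,
$$
\sum_t|\boldsymbol\phi_{t,j}^*(\mathbf I-\mathbf P_t)\mathbf y_t|^2
\quad\text{and}\quad
\sum_t\big(|\boldsymbol\phi_{t,j}^*\mathbf y_t|^2-|\boldsymbol\phi_{t,j}^*\mathbf P_t\mathbf y_t|^2\big).\tag{3}
$$

A complex number of modulus at most two is a sum of two numbers of modulus one. Hence any row $\mathbf c^T\mathbf A^{-1}$ is a multiple of the sum of two phase-only rows, and adding the two outputs at baseband gives $\mathbf c^T\mathbf x_t$ [9], [10]. The receiver can therefore measure any $m=\lfloor M/2\rfloor$ linear functionals of $\mathbf x_t$ in one snapshot.

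## III. Support Recovery for the Hybrid Architecture: Two Key Ideas

The first idea limits the number of paths that reach each output. The second decodes several outputs of a snapshot jointly.

### A. Confining each output to a random pool of beams

If a dense sensing matrix has $M<L$ rows, the greedy residual vanishes after $M$ selections. Sparse frames avoid this. Suppose that $2\le M\le L$ and $N\ge10^5(L+\sigma^2)$, and set
$$
b=\Big\lfloor\frac{N}{10^5(L+\sigma^2)}\Big\rfloor,\qquad q=\frac{mb}{N}=\Theta\Big(\frac{M}{L+\sigma^2}\Big).\tag{4}
$$
Independently at each snapshot, draw $m$ disjoint subsets of $[N]$ of size $b$ uniformly at random. We call them *pools*. The rows of $\mathbf\Phi_t$ are their indicator vectors multiplied by $\sqrt{N/b}$.

These *pooled frames* have exchangeable columns and satisfy $\mathbf\Phi_t\mathbf\Phi_t^*=N\mathbf I$, the tight frame condition used in [1]. An index is *marked* at snapshot $t$ if it lies in a pool, which happens with probability $q$.

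### B. Resolving several paths of a pool within one snapshot

A pool measured once can isolate one path. A pool measured $2k$ times in the same snapshot can resolve $k$ paths by Prony's method. The number of measurements per path remains constant, while the probability of overloading a pool becomes exponentially small in $k$. Algorithm 1 uses this observation.

---

**Algorithm 1: Pooled Prony voting**

*Parameters:* positive integers $k\le M/4$, $B$, $R$, and reals $s,\nu,\eta\ge0$.

Run $R$ rounds, each with fresh snapshots and fresh randomness.

1. Independently assign each $j\in[N]$ to a uniformly random one of $B$ pools, and draw $z_j$ uniformly from the unit circle.
2. Schedule the pools in a fixed order, $\lfloor M/(4k)\rfloor$ per snapshot. For a pool $\mathcal P$ at snapshot $t$, measure $\sum_{j\in\mathcal P}z_j^nx_{t,j}$ for $0\le n<2k$. Add independent $\mathcal{CN}(0,s^2)$ dither and call the results $v_n$.
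3. Form $\mathbf H=(v_{n+n'})_{0\le n<k,\ 0\le n'\le k}$. For $d=0,\dots,k$, minimize $\|\mathbf Hc\|_2^2+\nu^2\|c\|_2^2$ over monic polynomials $c$ of degree $d$, taking the minimizer of least norm. Keep the first $c$ whose value is at most $(k+1)4^k\nu^2$.
4. If such a $c$ exists, give a vote to every $j\in\mathcal P$ with $|c(z_j)|\le\eta|c'(z_j)|$.

*Output:* the indices with at least one vote if $\sigma=0$, and those with more than $R/2$ votes if $\sigma>0$.

---

The decoder uses only least squares and polynomial evaluation.

## IV. Theoretical Analysis

We first give a finite-sample guarantee for the algorithms of [1]. We then obtain a smaller snapshot count from voting and prove that its order is optimal. Throughout, $0<\delta\le1/3$.

**Theorem 1.** *Let $2\le M\le L$ and $N\ge10^5(L+\sigma^2)$. Let the gains be independent, with $g_{t,i}\sim\mathcal{CN}(0,p_i)$ and $p_i\ge1$ for $i\in\mathcal S$. With pooled frames and*
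$$
T=\Big\lceil\frac{200\lceil\log(N/\delta)\rceil^2}{q}\Big\rceil=O\Big(\frac{L+\sigma^2}{M}\log^2\frac N\delta\Big),
$$
*DSOMP and DCOMP both return $\mathcal S$ with probability at least $1-\delta$.*

*Proof:* See Appendix A.

The condition $M\ge L$ is therefore not inherent in these algorithms. The next proposition treats Algorithm 1 without noise.

**Proposition 1.** *Let $\sigma=0$ and $M\ge4$, and suppose that $\Pr(g_{t,i}=0)\le\zeta$ for all $t$ and $i\in\mathcal S$. Take $k=\lfloor M/4\rfloor$ and $s=\nu=\eta=0$. Algorithm 1 uses $BR$ snapshots and fails with probability at most*
$$
L\big(\zeta+(1-\zeta)\beta\big)^R,\qquad \beta=\Pr\big(\mathrm{Bin}(L-1,1/B)\ge k\big)\le\Big(\frac{eL}{Bk}\Big)^k.
$$

*Proof:* See Appendix B.

For gains that never vanish, $B=\lceil e^2L/k\rceil$ and $R=\lceil k^{-1}\log(L/\delta)\rceil$ give error at most $\delta$. For fixed $\delta$ and $M\le L$, this is the order (1). In the range $M\ge L$ of [1], taking $B=5$ and $R=1$ shows that **five snapshots** give error $e^{-\Omega(L)}$ as $L\to\infty$, for every $N$.

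To include noise, define
$$
T_0(\delta)=\frac LM\left[1+\frac{\log(L/\delta)}{M}+\Big(1+\frac{\sigma^2}{N}\Big)\frac{\log(N/\delta)}{\log(1+L/\sigma^2)}\right],
$$
where the last term is zero if $\sigma=0$. Let $T_0$ be the same expression with $\delta=1$.

**Theorem 2.** *Suppose that (2) holds. There are nonadaptive phase-only combiners and a polynomial-time decoder that recover each $\mathcal S$ with probability at least $1-\delta$ from*

*(a) $T\le C\,\frac{L+\sigma^2}{M}\big(1+\frac{\sigma^2}{N}\big)\log\frac N\delta$ snapshots, if $2\le M\le L$;*

*(b) $T\le C\,T_0(\delta)$ snapshots, if $4\le M\le L$.*

*Proof:* See Appendix C.

Part (a) is the standard magnitude-voting argument, included to cover low SNR. Part (b) improves on it at high SNR. Neither bound depends on the power of the strongest path.

The following converse applies to all matrices, with or without the phase-only constraint.

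**Theorem 3.** *Let $2\le L<N$, and let $\mathcal S$ be uniform among the $L$-subsets of $[N]$ in the Rayleigh model. For any nonadaptive $M\times N$ combiners and any decoder, the probability $P_{\rm s}$ of exact recovery satisfies the following.*

*(a) For all $\sigma\ge0$,*
$$
P_{\rm s}\le\frac{MT+1}{L+1}.
$$

*(b) Fix $\alpha>0$ and put $\kappa=\min\{\alpha/2,1/4\}$. If $N\ge L^{1+\alpha}$ and*
$$
T\le\frac{\kappa}{32}\,\frac{L\log L}{M^2},
$$
*then $P_{\rm s}\to0$ as $L\to\infty$, uniformly in $N$, $M$, $\sigma\ge0$, the combiners, and the decoder.*

*(c) If $\sigma>0$, then*
$$
P_{\rm s}\log\binom NL\le\log2+\frac{2MT\log(1+L/\sigma^2)}{1+\sigma^2/N}.
$$

*Proof:* See Appendix D.

Combining the two theorems gives the main result.

**Theorem 4.** *For every $\alpha>0$ there is $c_\alpha>0$ such that*
$$
c_\alpha T_0\le T^\star\le CT_0
$$
*whenever $4\le M\le L$, $N\ge L^{1+\alpha}$, and $\sigma\ge0$.*

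*Proof:* The upper bound is Theorem 2(b) with $\delta=1/3$. For the lower bound, let $P_{\rm s}\ge2/3$. Theorem 3(a) gives $T\ge L/(2M)$. Theorem 3(b) gives the second term of $T_0$ for large $L$. For bounded $L$, that term is at most a constant times the first. Theorem 3(c) gives the third term, because $\binom NL\ge3$ and
$$
\log\binom NL\ge L\log\frac NL\ge\frac{\alpha}{1+\alpha}L\log N.\qquad\blacksquare
$$

For a static noiseless channel, the $2L$ samples needed by Prony's method can be collected over $O(L/M)$ snapshots. Theorem 4 shows that the same order is possible under fading exactly when $M=\Omega(\log L)$.

## V. Extension to Fewer Than Four RF Chains

Theorem 2(a) already covers $M=2$ and $M=3$. With one chain, the synthesis of Section II-B is unavailable. For the discrete Fourier transform (DFT) dictionary of a uniform linear array, phase modulation across the array can replace it.

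**Proposition 2.** *In the Rayleigh model with the DFT dictionary, Theorem 2(a) also holds for $M=1$.*

*Proof:* See Appendix E.

If $M\le3$ and $\log N=\Theta(\log L)$, the bound in Theorem 2(a) has the same order as $T_0$. The lower bound in Theorem 4 did not use $M\ge4$. Hence, for the DFT dictionary, $L\ge2$, and $L^{1+\alpha}\le N\le L^{1/\alpha}$, we have $T^\star=\Theta(T_0)$ for **all** $1\le M\le L$ and all $\sigma\ge0$, with constants depending only on $\alpha$.

## VI. Conclusions

We determined, up to constant factors, how many snapshots a nonadaptive hybrid receiver needs to recover the support of a sparse fading channel. Pooled frames free DSOMP and DCOMP from the requirement $M\ge L$. Energy detection at low SNR and Prony decoding at high SNR attain the optimal order.

The upper bounds use designed combiners and make no claim about independent random phases. Like the analysis in [1], they assume an orthogonal dictionary and ideal phase shifters. Noise is assumed to enter before the combiner. The constants in the noisy case are large and have not been optimized.

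## Appendix A: Proof of Theorem 1

Put $\epsilon=10^{-5}$ and $\Lambda=\lceil\log(N/\delta)\rceil$. By (4), $(L+\sigma^2)b/N\le\epsilon$.

If $j$ lies in pool $\mathcal P$ at snapshot $t$, write $v_{t,j}=\sum_{l\in\mathcal P}x_{t,l}$ and $n_{t,j}=|(\mathcal P\cap\mathcal S)\setminus\{j\}|$. Given that $j$ is marked, $n_{t,j}$ has mean at most $Lb/N$.

Each column of $\mathbf\Phi_t$ has at most one nonzero entry. Thus $\mathbf P_t$ is the coordinate projection onto the pools that meet $\mathcal S_o$. Both scores in (3) equal $(N/b)^2$ times
$$
Q_j=\sum_t|v_{t,j}|^2\,\mathbf 1\{j\text{ is marked and its pool misses }\mathcal S_o\}.
$$

*Indices in the support.* Fix $i\in\mathcal S$. With probability at least $q(1-\epsilon)/e\ge q/4$, a snapshot marks $i$ and has $n_{t,i}=0$ and $|v_{t,i}|^2\ge p_i$. By the Chernoff bound, there are at least $qT/8$ such snapshots except with probability $e^{-qT/32}$. In that case,
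$$
Q_i\ge p_iqT/8\quad\text{for every }\mathcal S_o\subseteq\mathcal S\setminus\{i\}.\tag{5}
$$

*Indices outside the support.* A pool contains more than $\Lambda$ support indices with probability at most $(Lb/N)^\Lambda\le\epsilon^\Lambda$. There are $mT\le201N\Lambda^2$ pools in total.

Fix $i\in\mathcal S$ and $j\notin\mathcal S$. Let $X_t=|v_{t,j}|^2$ if $j$ is marked, $n_{t,j}\le\Lambda$, and its pool contains no path of power greater than $p_i$. Otherwise let $X_t=0$. Given the pools, $X_t$ is zero or exponential with mean at most
$$
p_i(n_{t,j}+\sigma^2b/N)\le2p_i\Lambda.
$$
For $\theta=1/(4p_i\Lambda)$, the inequality $(1-x)^{-1}\le1+2x$ on $[0,1/2]$ gives $\mathbb Ee^{\theta X_t}\le1+2\theta p_iq\epsilon$. Therefore
$$
\Pr\Big(\sum_tX_t\ge\frac{p_iqT}8\Big)\le e^{-qT/(40\Lambda)}\le e^{-5\Lambda}.\tag{6}
$$

The exceptional events above have total probability at most
$$
Le^{-6\Lambda^2}+201N\Lambda^2\epsilon^\Lambda+NLe^{-5\Lambda}\le\delta.
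$$
Suppose that none occurs. Let $\mathcal S_o\subsetneq\mathcal S$, and let $i$ have the largest power in $\mathcal S\setminus\mathcal S_o$. A pool that misses $\mathcal S_o$ contains no stronger path. By (5) and (6), $Q_j<Q_i$ for all $j\notin\mathcal S$. Indices in $\mathcal S_o$ have score zero. Every iteration therefore adds a new support index. ∎

## Appendix B: Proof of Proposition 1

Consider a pool $\mathcal P$ for which $\mathcal J=\mathcal P\cap\mathcal S$ has between $1$ and $k$ elements. Dropping the snapshot index, define
$$
f(z)=\prod_{l\in\mathcal J}(z-z_l),\qquad f_l(z)=\frac{f(z)}{z-z_l}.
$$
Let $\mathbf H_0$ be $\mathbf H$ without noise or dither. For every polynomial $c$ of degree at most $k$,
$$
(\mathbf H_0c)_n=\sum_{l\in\mathcal J}g_lc(z_l)z_l^n.
$$
Since $\deg f_l\le k-1$, it follows that
$$
\mathbf H_0f=\mathbf 0,\qquad\sum_{n=0}^{k-1}[f_l]_n(\mathbf H_0c)_n=g_l\,c(z_l)f'(z_l).\tag{7}
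$$

Without noise, the first identity shows that Step 3 finds some $c$ with $\mathbf H_0c=\mathbf 0$. The nodes are almost surely distinct, so the second identity gives $c(z_l)=0$ whenever $g_l\ne0$. A support index thus misses its vote only if its gain vanishes or at least $k$ other support indices share its pool. This has probability at most $\zeta+(1-\zeta)\beta$ in each round, and the rounds are independent. Also $\beta\le\binom{L-1}kB^{-k}\le(eL/(Bk))^k$.

For $j\notin\mathcal S$, the polynomial chosen for its pool is nonzero and independent of $z_j$. Almost surely, $j$ receives no vote. A union bound over $\mathcal S$ finishes the proof. ∎

## Appendix C: Proof of Theorem 2

### Part (a)

First let $N\ge10^5(L+\sigma^2)$ and use pooled frames. Give a marked index $j$ a vote if $|v_{t,j}|\ge1/4$, with $v_{t,j}$ as in Appendix A.

Given that $j$ is marked, its pool contains another support index with probability at most $10^{-5}$. The noise in $v_{t,j}$ has variance at most $10^{-5}$, so its modulus reaches $1/4$ with probability at most $16\cdot10^{-5}$. By (2), a support gain has modulus at most $1/2$ with probability at most $1/4$.

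The vote probability per snapshot is therefore at least $0.7q$ on $\mathcal S$ and at most $0.001q$ off $\mathcal S$. By the Chernoff bound, thresholding the counts at $qT/3$ succeeds with $T=O(q^{-1}\log(N/\delta))$.

Now let $N<10^5(L+\sigma^2)$. Measure the coordinates individually, using $\lceil N/m\rceil$ snapshots per sweep, and vote for $j$ if $|x_{t,j}|^2>\sigma^2/N$. For $\sigma=0$, one sweep is exact.

For $\sigma>0$ and given the gain, $N|x_{t,j}|^2/\sigma^2$ has the Gamma law with unit scale and shape $1+K$, where $K$ is Poisson with mean $N|g_{t,j}|^2/\sigma^2$. The vote probability is $1/e$ if $K=0$ and at least $2/e$ if $K\ge1$. By (2) with $x=1/2$, the vote probabilities on and off $\mathcal S$ differ by at least
$$
\frac{1-e^{-N/(2\sigma^2)}}{2e}\ge\frac1{4e(1+\sigma^2/N)}.
$$
By Hoeffding's inequality, $O((1+\sigma^2/N)^2\log(N/\delta))$ sweeps suffice. This proves (a), since $N+\sigma^2=O(L+\sigma^2)$ here.

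### Part (b)

If $\sigma=0$, use Proposition 1 with $\zeta=0$. Otherwise put $\lambda=(L/\sigma^2)^{1/32}$. If $\lambda<100$, part (a) suffices, because $L+\sigma^2=O(\sigma^2)$ and $\sigma^2\le L/\log(1+L/\sigma^2)$.

For $\lambda\ge100$, run Algorithm 1 with
$$
k=\min\{\lfloor M/4\rfloor,\lfloor\log_{100}\lambda\rfloor\},\quad B=\lceil e^4L/k\rceil,\quad s=\lambda^{-14},\quad\nu=\lambda^{-13},\quad\eta=2\lambda^{-2}.
$$
Then $100^k\le\lambda$, and each round takes $O(L/M)$ snapshots.

*Missed votes.* Fix $i\in\mathcal S$ and use the notation of Appendix B for its pool. Consider four conditions.

1. $|\mathcal J|\le k$. This fails with probability at most $(eL/(Bk))^k\le e^{-3k}$.

2. In all $2k$ samples, noise plus dither has modulus at most $\nu$. Its second moment is at most
$$
\sigma^2/N+\sigma^2/B+s^2\le(1+k)\lambda^{-32}+s^2\le2s^2.
$$
The condition thus fails with probability at most $4k/\lambda^2\le1/\lambda$.

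3. $|g_l|\ge1/\lambda$ for all $l\in\mathcal J$. Given condition 1, this fails with probability at most $k/\lambda^2\le1/\lambda$, by (2).

4. $|f'(z_l)|\ge\lambda^{-3}$ for all $l\in\mathcal J$. A uniform point $z$ on the circle satisfies $\mathbb E|1-z|^{-1/2}\le\sqrt2$. Given condition 1, we therefore have $\mathbb E|f'(z_l)|^{-1/2}\le2^k$. The condition fails with probability at most $k2^k\lambda^{-3/2}\le1/\lambda$.

Suppose that all four hold. Since $\|f\|_1\le2^k$ and $\mathbf H_0f=\mathbf 0$, the polynomial $f$ meets the threshold in Step 3. Hence a polynomial $c$ is chosen, and $\deg c\le|\mathcal J|$.

The threshold gives $\|c\|_1\le(k+1)2^k$ and $\|\mathbf Hc\|_\infty\le(k+1)2^k\nu$. Thus $\|\mathbf H_0c\|_\infty\le2(k+1)2^k\nu$. Using (7) and $\|f_l\|_1\le2^{k-1}$, we get
$$
|c(z_l)|\le(k+1)4^k\nu\lambda^4\qquad(l\in\mathcal J).
$$
By Lagrange interpolation, the remainder of $c$ modulo $f$ is $r=\sum_{l\in\mathcal J}c(z_l)f_l/f'(z_l)$. Consequently,
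$$
\|r\|_1\le k(k+1)8^k\nu\lambda^7\le\lambda^{-5}.
$$
If $\deg c<|\mathcal J|$, then $c=r$, which is impossible because $c$ is monic. So $c=f+r$, and
$$
|c(z_i)|\le\lambda^{-5},\qquad|c'(z_i)|\ge\lambda^{-3}-k\lambda^{-5}\ge\lambda^{-3}/2.
$$
Index $i$ therefore receives a vote. Its miss probability is at most $\pi_1=e^{-3k}+3/\lambda$, and $4\pi_1\le e^{-k}$.

*False votes.* Fix $j\notin\mathcal S$. The samples of its pool depend on $z_j$ only through the vector $e_{t,j}(z_j^n)_{0\le n<2k}$. Condition on everything except the dither. By Pinsker's inequality, deleting this vector changes the law of the samples by at most $\sqrt k\,|e_{t,j}|/s$ in total variation. The mean of this bound is at most $\sqrt k\,\lambda^{-2}\le1/\lambda$.

After the deletion, $c$ is independent of $z_j$. Since $c'(z)/c(z)$ is the sum of $1/(z-w)$ over the roots $w$ of $c$, a vote requires $z_j$ to lie within $k\eta$ of a root. A disc of radius $k\eta<1$ covers a fraction at most $k\eta/2$ of the unit circle. The probability of a false vote is thus at most
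$$
1/\lambda+k^2\eta/2\le2/\lambda=:\pi_0,
$$
and $4\pi_0\le\lambda^{-1/2}$.

*Majority.* Among $R$ independent events of probability at most $\pi$, at least half occur with probability at most $(4\pi)^{R/2}$. The total error is therefore at most $Le^{-kR/2}+N\lambda^{-R/4}$. This is at most $\delta$ for
$$
R=\Big\lceil\frac{2\log(2L/\delta)}k+\frac{4\log(2N/\delta)}{\log\lambda}\Big\rceil.
$$
Finally, $1/k=O(1/M+1/\log\lambda)$ and $\log\lambda=\Theta(\log(1+L/\sigma^2))$. Hence $T=O(RL/M)=O(T_0(\delta))$. ∎

## Appendix D: Proof of Theorem 3

By conditioning, we may take the combiners and the decoder to be deterministic. Noisy observations can be simulated from noiseless ones, so it suffices to prove (a) and (b) for $\sigma=0$.

Let $\mathbf\Phi_t\in\mathbb C^{M\times N}$ be the sensing matrices, and write $\mathbf\Sigma_{t,\mathcal F}=\mathbf\Phi_{t,\mathcal F}\mathbf\Phi_{t,\mathcal F}^*$. For every $\mathcal F\subseteq[N]$ and $i\in[N]$, define
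$$
u_{t,i}(\mathcal F)=\lim_{\epsilon\downarrow0}\frac{1}{1+\boldsymbol\phi_{t,i}^*(\epsilon\mathbf I+\mathbf\Sigma_{t,\mathcal F})^{-1}\boldsymbol\phi_{t,i}},
\qquad\tau_{t,i}=1-u_{t,i},\qquad U_i=\prod_{t=1}^Tu_{t,i}.
$$
The quantity $U_i(\mathcal F)$ measures how well the paths in $\mathcal F$ hide an additional path at $i$.

**Lemma 1.** *Fix $t$ and omit it from the notation.*

*(i) $u_i(\mathcal F)$ is nondecreasing in $\mathcal F$, and it is at least $1/2$ if $i\in\mathcal F$.*

*(ii) $\sum_{i\in\mathcal F}\tau_i(\mathcal F\setminus\{i\})\le M$.*

*(iii) $u_i(\mathcal F\cup\{j\})-u_i(\mathcal F)\le\tau_i(\mathcal F)\tau_j(\mathcal F)$.*

*(iv) If $\mathcal F'$ keeps each element of $\mathcal F$ independently with probability $\theta$, then $\mathbb Eu_i(\mathcal F')\ge\theta^Mu_i(\mathcal F)$.*

*Proof:* We argue for $\epsilon>0$ and then pass to the limit. Put $\mathbf K=\epsilon\mathbf I+\mathbf\Sigma_{\mathcal F}$ and $\mu_i=\boldsymbol\phi_i^*\mathbf K^{-1}\boldsymbol\phi_i$.

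For (i), enlarging $\mathcal F$ decreases $\mathbf K^{-1}$, and $\mu_i\le1$ when $i\in\mathcal F$.

For (ii), the Sherman–Morrison formula gives $\tau_i(\mathcal F\setminus\{i\})=\mu_i$ for $i\in\mathcal F$. These terms sum to $\mathrm{Tr}(\mathbf K^{-1}\mathbf\Sigma_{\mathcal F})\le M$.

For (iii), we have $\mathbf K+\boldsymbol\phi_j\boldsymbol\phi_j^*\preceq(1+\mu_j)\mathbf K$. Adding $j$ thus multiplies $\mu_i$ by at least $u_j(\mathcal F)$. Concavity of $x/(1+x)$ gives $\tau_i(\mathcal F\cup\{j\})\ge u_j(\mathcal F)\tau_i(\mathcal F)$.

For (iv), write $u_i(\mathcal F)=\det\mathbf K/\det(\mathbf K+\boldsymbol\phi_i\boldsymbol\phi_i^*)$. Thinning can only decrease the denominator. By the Cauchy–Binet formula,
$$
\det\mathbf K=\sum_{\mathcal B\subseteq\mathcal F,\ |\mathcal B|\le M}\epsilon^{M-|\mathcal B|}\det(\mathbf\Phi_{\mathcal B}^*\mathbf\Phi_{\mathcal B}).
$$
Each term is nonnegative and survives with probability at least $\theta^M$. ∎

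For $\mathcal V\subseteq[N]$, let $\mathcal V_x$ contain each element of $\mathcal V$ independently with probability $x$. The event $i\in\mathcal V_x$ is independent of $\mathcal V_x\setminus\{i\}$. Taking expectations in Lemma 1(ii) and using (i) gives
$$
\sum_{i\in\mathcal V}\mathbb E\tau_{t,i}(\mathcal V_x)\le M/x.\tag{8}
$$

We use two standard facts about functions of $\mathcal V_x$ [15]. By Harris's inequality, the mean of a product of nonnegative nondecreasing functions is at least the product of their means. By the Efron–Stein inequality, a function that changes by at most $\Delta$ when one element is added has variance at most $x|\mathcal V|\Delta^2$.

**Lemma 2.** *For nonempty $\mathcal V\subseteq[N]$ and $0<\rho<1$,*
$$
\mathbb E\sum_{i\in\mathcal V}U_i(\mathcal V_\rho)\ge|\mathcal V|\exp\Big(-\frac{4TM^2}{\rho|\mathcal V|}\Big).
$$

*Proof:* Fix $t$. For $i\in\mathcal V$, let $\psi_i(x)=\mathbb Eu_{t,i}(\mathcal V_x)$. This function is continuous, and $\psi_i(1)\ge1/2$. Let $\rho_i$ be the smallest $x\in[\rho,1]$ with $\psi_i(x)\ge1/2$.

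By (8), at most $2M/x$ indices have $\rho_i>x$, for each $x\ge\rho$. Hence
$$
\sum_{i\in\mathcal V}\log\frac{\rho_i}\rho=\int_\rho^1|\{i:\rho_i>x\}|\,\frac{dx}x\le\frac{2M}\rho.\tag{9}
$$
We claim that
$$
-\log\psi_i(\rho)\le2(1-\psi_i(\rho))+M\log(\rho_i/\rho).
$$
If $\rho_i=\rho$, this follows from $-\log y\le2(1-y)$ on $[1/2,1]$. Otherwise $\psi_i(\rho)<1/2$, and the claim follows from Lemma 1(iv), which gives $\psi_i(\rho)\ge(\rho/\rho_i)^M/2$.

Summing the claim and using (8) and (9), we obtain
$$
\sum_{i\in\mathcal V}-\log\mathbb Eu_{t,i}(\mathcal V_\rho)\le4M^2/\rho.
$$
Harris's inequality gives $\mathbb EU_i\ge\prod_t\mathbb Eu_{t,i}$. The arithmetic–geometric mean inequality over $i$ now proves the lemma. ∎

### A bound on the success probability

Let $P_{\mathcal F}$ be the law of all observations when the support is $\mathcal F$. For $i\notin\mathcal F$, we have the inequality between measures
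$$
P_{\mathcal F\cup\{i\}}\ge U_i(\mathcal F)P_{\mathcal F}.\tag{10}
$$
Indeed, if some $\boldsymbol\phi_{t,i}$ lies outside the range of $\mathbf\Sigma_{t,\mathcal F}$, then $U_i(\mathcal F)=0$. Otherwise the two Gaussian laws of each snapshot live on the same subspace. Their density ratio is the determinant ratio $u_{t,i}(\mathcal F)$ times the exponential of a nonnegative quadratic form.

Let $\mathcal D_{\mathcal S}$ be the set of observations on which the decoder outputs $\mathcal S$. These sets are disjoint, so every $(L+1)$-set $\mathcal F$ satisfies $\sum_{i\in\mathcal F}P_{\mathcal F}(\mathcal D_{\mathcal F\setminus\{i\}})\le1$. Sum over $\mathcal F$, apply (10), and divide by $(N-L)\binom NL=(L+1)\binom N{L+1}$. This yields
$$
\mathbb E\big[P_{\mathcal S}(\mathcal D_{\mathcal S})Z(\mathcal S)\big]\le\frac1{L+1},
\qquad Z(\mathcal S)=\frac1{N-L}\sum_{i\notin\mathcal S}U_i(\mathcal S)\in[0,1].\tag{11}
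$$

### Part (a)

We have $1-U_i\le\sum_t\tau_{t,i}$. If $i$ is uniform outside $\mathcal S$, then given $\mathcal S\cup\{i\}$ it is a uniform element of that set. Lemma 1(ii) therefore gives $\mathbb E(1-Z)\le MT/(L+1)$. Adding this to (11) proves (a).

### Part (b)

We show that $Z(\mathcal S)\ge L^{-\kappa}/8$ with probability $1-o(1)$. Then (11) gives
$$
P_{\rm s}\le o(1)+8L^\kappa/(L+1)\to0.
$$
Put $\rho=L/(4N)$, $n_0=\lceil2\log_2L\rceil$, and $G=2Mn_0/\rho$. We expose the support in two stages.

*First stage.* Let $\mathcal S_0$ be the union of $n_0$ independent copies of $[N]_{\rho/n_0}$. For fixed $t$, each copy satisfies $\sum_i\tau_{t,i}\le G$ with probability at least $1/2$, by (8) and Markov's inequality. By monotonicity,
$$
\sum_{i\in[N]}\tau_{t,i}(\mathcal S_0)\le G\quad\text{for all }t\tag{12}
$$
except with probability $T2^{-n_0}\le(\log L)/L$. Fix an $\mathcal S_0$ satisfying (12). The set
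$$
\mathcal V=\Big\{j:\sum_t\tau_{t,j}(\mathcal S_0)\le2TG/N\Big\}
$$
has at least $N/2$ elements.

*Second stage.* Let $\mathcal S_1$ be an independent copy of $[N]_\rho$, and define
$$
Y=\sum_{i\in\mathcal V}U_i\big(\mathcal S_0\cup(\mathcal S_1\cap\mathcal V)\big).
$$
Monotonicity and Lemma 2 give
$$
\mathbb EY\ge\frac N2e^{-32TM^2/L}\ge\frac N2L^{-\kappa}.
$$
The difference between two products of numbers in $[0,1]$ is at most the sum of the differences of their factors. By Lemma 1(i), Lemma 1(iii), and (12), adding one $j\in\mathcal V$ to $\mathcal S_1$ changes $Y$ by at most
$$
\sum_t\tau_{t,j}(\mathcal S_0)\sum_i\tau_{t,i}(\mathcal S_0)\le\frac{2TG^2}N=\frac{128\,TM^2n_0^2N}{L^2}=O\Big(\frac{N\log^3L}L\Big).
$$
The Efron–Stein inequality gives $\operatorname{Var}Y=O(N^2\log^6L/L)$. Since $\kappa\le1/4$, Chebyshev's inequality shows that $Y\ge NL^{-\kappa}/4$ with probability $1-o(1)$.

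*Completing the support.* The set $\mathcal S_0\cup\mathcal S_1$ has a permutation-invariant law, and its size is binomial with mean at most $L/2$. If its size is at most $L$, which has probability $1-o(1)$, complete it uniformly to an $L$-set $\mathcal S$. Otherwise draw $\mathcal S$ afresh. The resulting $\mathcal S$ is uniform. By monotonicity, with probability $1-o(1)$,
$$
Z(\mathcal S)\ge\frac{Y-L}N\ge\frac{L^{-\kappa}}4-L^{-\alpha}\ge\frac{L^{-\kappa}}8
$$
for large $L$. All error terms depend only on $L$ and $\alpha$, which proves (b).

### Part (c)

Observation $t$ is equivalent to $\mathbf Q_t\mathbf x_t$, where $\mathbf Q_t$ has at most $M$ rows and these are orthonormal. Let $I$ be the mutual information between $\mathcal S$ and all observations.

The covariance of $\mathbf x_t$ is $(L+\sigma^2)\mathbf I/N$. The Gaussian maximum entropy bound therefore gives
$$
I\le MT\log(1+L/\sigma^2).
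$$

Also, $I$ is at most the mean relative entropy from the law under $\mathcal S$ to the noise-only law. Using $x-\log(1+x)\le x^2/2$, we get
$$
I\le\frac{N^2}{2\sigma^4}\sum_t\mathbb E\|\mathbf Q_{t,\mathcal S}^*\mathbf Q_{t,\mathcal S}\|_F^2\le\frac{MTLN}{2\sigma^4}.
$$
Here we used $\|\mathbf Q_t^*\mathbf Q_t\|_F^2\le M$ and the fact that each entry lies in $\mathcal S\times\mathcal S$ with probability at most $L/N$.

If $\sigma^2\ge N$, then $L/(2\sigma^2)\le\log(1+L/\sigma^2)$. The two bounds together give
$$
I\le MT\min\{1,N/\sigma^2\}\log(1+L/\sigma^2)\le\frac{2MT\log(1+L/\sigma^2)}{1+\sigma^2/N}.
$$
Fano's inequality, $P_{\rm s}\log\binom NL\le I+\log2$, proves (c). ∎

## Appendix E: Proof of Proposition 2

Index antennas and beams by $\mathbb Z_N$, with $[\mathbf A]_{n,j}=\omega^{nj}$ and $\omega=e^{2\pi\mathrm i/N}$. If $N<10^5(L+\sigma^2)$, use the sweep of Appendix C. It needs only the rows of $\mathbf A^*$, which are phase-only.

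Otherwise take $b$ from (4). At each snapshot, independently draw uniform $a_0,\dots,a_b\in\mathbb Z_N$ and uniform phases $\theta_1,\dots,\theta_b$. Use the weights
$$
w_n=\omega^{-a_0n}\prod_{l=1}^b\exp\Big(-\frac{\mathrm i}{\sqrt b}\sin\Big(\frac{2\pi a_ln}N+\theta_l\Big)\Big).
$$
The output divided by $N$ is $y=\sum_j\phi_jx_j$, where $\phi_j=N^{-1}\sum_nw_n\omega^{nj}$ and $\sum_j|\phi_j|^2=1$. If $|y|^2\ge0.02/b$, give one vote to each element of $\{a_0+a_l:1\le l\le b\}$.

Let $J_k$ be the Bessel function of order $k$ evaluated at $b^{-1/2}$. The Jacobi–Anger expansion gives
$$
\phi_j=\sum_{\mathbf k\in\mathbb Z^b}\Big(\prod_lJ_{k_l}e^{-\mathrm ik_l\theta_l}\Big)\mathbf 1\Big\{a_0+\sum_lk_la_l=j\Big\}.
$$
Parseval's identity gives $\sum_kJ_k^2=1$ and $\sum_kk^2J_k^2=1/(2b)$. The power series gives $J_0\ge1-1/(4b)$ and $7/16\le\sqrt b\,J_1\le1/2$.

Condition on $a_0+a_1=j$. The variables $a_1,\dots,a_b$ remain independent and uniform. Let $K_1,\dots,K_b$ be independent, with $\Pr(K_l=k)=J_k^2$. Averaging over the phases yields
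$$
\mathbb E|\phi_i|^2=\Pr\Big((K_1-1)a_1+\sum_{l\ge2}K_la_l=i-j\Big)\le\frac{\mathbf 1\{i=j\}}{4b}+\frac3{2N}.\tag{13}
$$
To see the inequality, note that all coefficients vanish with probability at most $J_1^2$. If some coefficient $h$ is nonzero, the congruence has at most $|h|\le1+\sum_l|K_l|$ solutions in the corresponding variable. The mean of this bound is at most $3/2$.

We also have $\mathbb E[\phi_je^{\mathrm i\theta_1}]=J_1J_0^{b-1}\ge0.3/\sqrt b$, while (13) gives $\mathbb E|\phi_j|^2\le0.26/b$. By the Paley–Zygmund inequality,
$$
\Pr(|\phi_j|\ge0.15/\sqrt b)\ge0.08.
$$

Given the weights, $y$ is circular Gaussian with variance $\sum_{i\in\mathcal S}|\phi_i|^2+\sigma^2/N$. If $j\in\mathcal S$, its conditional vote probability is thus at least $0.08/e>0.02$. If $j\notin\mathcal S$, then (13) and Markov's inequality bound it by $50b(1.5L+\sigma^2)/N<0.001$.

The $b$ events $\{a_0+a_l=j\}$ are independent, each with probability $1/N$. By the Bonferroni inequalities, the unconditional vote probability is at least $0.019\,b/N$ on $\mathcal S$ and at most $0.001\,b/N$ off $\mathcal S$. The Chernoff bound shows that thresholding the counts at $0.01\,bT/N$ succeeds with
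$$
T=O\big((N/b)\log(N/\delta)\big)=O\big((L+\sigma^2)\log(N/\delta)\big).\qquad\blacksquare
$$
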